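# Operator families that force norm convergence in generalized split systems of averaged mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** The inertial self-adaptive method of Gebrie and Bedane seeks a point $x$ of a Hilbert space whose images $A_1x,\dots,A_Rx$ are all common fixed points of the same averaged mappings. It is known to converge weakly. We ask which bounded linear operators $A_k$ make it converge in norm, whatever these mappings are. For consistent problems in which the mappings on the domain are odd or absent, this happens if some combination $\sum c_kA_k$ with all $c_k>0$ is zero. If every such combination has infinite rank, then for each inertia bound $\theta<1$ there is a problem with one proximal mapping, and another with two projections, on which norm convergence fails from suitable starting points for all admissible step sizes and inertial parameters. Together these results give an exact characterization whenever the span of the $A_k$ contains no nonzero operator of finite rank.

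**Mathematics Subject Classification** 47H09 · 47H10 · 47J25 · 65K10 · 90C25

## 1 Introduction

Split problems couple a constraint in one space with a constraint in another through a linear operator. Let $H_1$ and $H_2$ be real Hilbert spaces. The *generalized split system of common fixed-point problem* (GSSCFP) of Gebrie and Bedane [13] uses several operators at once. It asks for

$$\bar x\in\bigcap_{i=1}^N \operatorname{Fix}U_i\quad\text{such that}\quad A_k\bar x\in\bigcap_{j=1}^M\operatorname{Fix}T_j,\qquad k=1,\dots,R, \tag{1}$$

where $U_i:H_1\to H_1$ and $T_j:H_2\to H_2$ are averaged and $A_k:H_1\to H_2$ are bounded and linear. The case $N=M=R=1$ is the split common fixed-point problem of Censor and Segal [10]. The method of [13] combines a self-adaptive step in the manner of López et al. [18] with safeguarded inertia in the manner of Alvarez and Attouch [2]. Its iterates converge weakly to a solution.

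Weak convergence is usually all that can be expected. Counterexamples to norm convergence were found by Genel and Lindenstrauss [14] for averaged mappings, by Güler [16] for the proximal point algorithm and by Hundal [17] for alternating projections. See [21] for the split feasibility problem, and [8] for a recent example in which even the Cesàro means fail to converge in norm. In none of these examples is a family of linear operators prescribed in advance.

Norm convergence can be recovered from symmetry. Baillon, Bruck and Reich [4] proved it for iterates of odd averaged mappings, and variable relaxations of linear mappings are treated in [5, 7]. In continuous time, Bruck [9] and Alvarez [1] proved it for first- and second-order gradient systems of even convex functions. Gripenberg [15], Mitidieri [19] and Okochi [20] replaced exact symmetry by inequalities. All these hypotheses concern the nonlinear data.

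Problem (1) has a special feature: the *same* mappings $T_j$ act on all the vectors $A_kx$. Monotonicity of $I-T_j$ therefore relates what happens at $A_kx$ to what happens at $A_lx$. This suggests the following question.

> Which families $\{A_1,\dots,A_R\}$ force the method to converge in norm, with no assumption on the $T_j$ beyond averagedness and consistency?

Call the family *balanced* if

$$c_1A_1+\dots+c_RA_R=0\quad\text{for some } c_1,\dots,c_R>0. \tag{2}$$

We prove the following.

- A balanced family forces norm convergence when the $U_i$ are odd, for example when $U_i=I$. The $U_i$ may also be symmetric about other centres, provided some solution satisfies a slack condition (Theorem 3.5).
- If every combination with strictly positive coefficients has infinite rank, then norm convergence can fail, already for $U_i=I$ and one proximal mapping or two projections. For a given inertia bound, one example serves for all admissible parameters (Theorem 3.9).
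- Hence, if the span of the $A_k$ contains no nonzero finite-rank operator, (2) is necessary and sufficient (Corollary 3.10).

For instance, in infinite dimensions $\{I,-2I\}$ forces norm convergence, while $\{I,2I,3I\}$ does not. To our knowledge, no criterion of this kind has been given before.

The positive result adapts the time-shift argument of [4], through an inequality akin to those of [15, 19]. Variable steps and inertia break the shift invariance that this argument needs. We restore it by averaging the iterates along a biased random walk. (Random walks were used for Krasnosel'skiĭ–Mann iterations, with a different aim, in [11].) The negative result uses Hundal's path through an orthonormal sequence [17]. The new work is to fit that path to a prescribed family of operators and to make every run of the method follow it.

Section 2 collects the tools. Section 3 contains the main theorems and Section 4 their applications. Section 5 gives examples on the finite-rank borderline.

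## 2 Preliminary

We write $\rightharpoonup$ for weak convergence, $\mathbb E$ for expectation, and $t_+=\max\{t,0\}$.

**Definition 2.1** A mapping $T$ of a real Hilbert space into itself is

- (a) *$\xi$-averaged*, where $0<\xi<1$, if $T=(1-\xi)I+\xi S$ with $S$ nonexpansive;
- (b) *monotone* if $\langle Tx-Ty,x-y\rangle\ge0$ for all $x,y$;
- (c) *symmetric about $z$* if $x\mapsto T(z+x)-z$ is odd.

**Lemma 2.2** [6]. *Let $T$ be $\xi$-averaged and $F=I-T$. Then $\operatorname{Fix}T$ is closed and convex, and*
$$\|Fx-Fy\|^2\le2\xi\langle Fx-Fy,x-y\rangle\quad\text{for all }x,y.$$
*If $x_n\rightharpoonup x$ and $Fx_n\to0$, then $Fx=0$.*

**Lemma 2.3** (Opial, see [6]). *Let $C\neq\emptyset$. If $\|x_n-p\|$ converges for each $p\in C$ and all weak sequential cluster points of $\{x_n\}$ lie in $C$, then $\{x_n\}$ converges weakly to a point of $C$.*

**Lemma 2.4** [6]. *Let $\Phi$ be continuous and convex, and let*
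$$g(v)=\min_u\{\Phi(u)+\tfrac12\|v-u\|^2\}.$$
*The minimum is attained at a unique point $u=\operatorname{prox}_\Phi v$, and $v-u\in\partial\Phi(u)$. The function $g$ is convex and differentiable, with $\nabla g=I-\operatorname{prox}_\Phi$. Proximal mappings and projections onto closed convex sets are $\frac12$-averaged.*

The next lemma is a form of Amitsur's lemma [3].

**Lemma 2.5** *Let $\mathcal A$ be a finite-dimensional space of bounded operators from $H_1$ to $H_2$, and let $Y\subset H_2$ be a subspace of finite codimension. There is $w\in Y$ such that $A^*w\ne0$ for every $A\in\mathcal A$ of infinite rank.*

*Proof* Choose $w\in Y$ maximizing the dimension $d$ of $E(w)=\{A^*w:A\in\mathcal A\}$. Let $B_1^*w,\dots,B_d^*w$ be a basis of $E(w)$, with $B_s\in\mathcal A$. Suppose that $A\in\mathcal A$ has infinite rank and $A^*w=0$. Since $A^*Y$ is infinite-dimensional, some $w'\in Y$ has $A^*w'\notin E(w)$. For small $t\neq0$, the vectors $B_s^*(w+tw')$ and $A^*w'=t^{-1}A^*(w+tw')$ are then $d+1$ independent elements of $E(w+tw')$. This contradicts maximality. $\square$

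## 3 Main result

The following assumptions are in force throughout.

- **(A1)** All $U_i$ and $T_j$ are $\xi$-averaged.
- **(A2)** All $A_k$ are bounded and linear.
- **(A3)** The solution set $\Gamma$ of (1) is nonempty.

Put

$$Gx=\sum_i(I-U_i)x+\sum_{j,k}A_k^*(I-T_j)A_kx,\qquad r(x)=\sum_i\|(I-U_i)x\|^2+\sum_{j,k}\|(I-T_j)A_kx\|^2 .$$

Let $L=N+M\sum_k\|A_k\|^2$. The Cauchy–Schwarz inequality and Lemma 2.2 give

$$\|Gx\|^2\le L\,r(x),\qquad r(x)\le2\xi\langle Gx,x-p\rangle\quad(p\in\Gamma). \tag{3}$$

In this notation the method of [13] reads as follows.

**Algorithm 3.1** Take $x_0,x_1\in H_1$, $\theta\in[0,1)$ and positive sequences such that $\epsilon_n\to0$, $\sum\varepsilon_n<\infty$, $\rho_n<1/\xi$ and $\liminf\rho_n(1/\xi-\rho_n)>0$. For $n=1,2,\dots$ perform these steps.

**STEP 1.** Pick $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$ and $\theta_n\|x_n-x_{n-1}\|^2\le\varepsilon_n$.

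**STEP 2.** Put $y_n=x_n+\theta_n(x_n-x_{n-1})$. If $Gy_n=0$, stop; then $y_n\in\Gamma$ by (3).

**STEP 3.** Put $x_{n+1}=y_n-\eta_nGy_n$, where $\eta_n=\rho_n\,r(y_n)/\|Gy_n\|^2$.

A *run* is a sequence produced by some admissible choice of $\rho_n,\epsilon_n,\varepsilon_n,\theta_n$. A run that stops is counted as convergent.

**Remark 3.2** With $\tau=\inf_n\rho_n/L>0$ and $\bar\rho=\sup_n\rho_n<1/\xi$, we have

$$\eta_n\ge\tau,\qquad \eta_n\|Gy_n\|^2\le\bar\rho\,r(y_n). \tag{4}$$

Nothing else about $\eta_n$ is used below. Our results therefore hold equally for a constant step size in $(0,1/(\xi L))$.

The next lemma is the weak convergence theorem of [13], together with a summability property that we need.

**Lemma 3.3** *Let $p\in\Gamma$ and $\ell(x)=\langle Gx,x-p\rangle\geq0$. Every infinite run satisfies*
$$\sum_n\eta_n\ell(y_n)<\infty,\qquad Gy_n\to0,\qquad y_n-x_n\to0,$$
*and converges weakly to some $\bar x\in\Gamma$.*

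*Proof* Let $\psi_n=\|x_n-p\|^2$. By (3) and (4),

$$\psi_{n+1}\le\|y_n-p\|^2-2(1-\xi\bar\rho)\,\eta_n\ell(y_n). \tag{5}$$

Also $\|y_n-p\|^2=\psi_n+\theta_n(\psi_n-\psi_{n-1})+\theta_n(1+\theta_n)\|x_n-x_{n-1}\|^2$. Hence
$$\psi_{n+1}-\psi_n+2(1-\xi\bar\rho)\,\eta_n\ell(y_n)\le\theta(\psi_n-\psi_{n-1})_++2\varepsilon_n .$$
It follows that $\sum(\psi_{n+1}-\psi_n)_+<\infty$. Thus $\psi_n$ converges and $\sum\eta_n\ell(y_n)<\infty$. Now (3) and (4) give $r(y_n)\to0$ and $Gy_n\to0$, and STEP 1 gives $y_n-x_n\to0$. Lemmas 2.2 and 2.3 finish the proof. $\square$

### 3.1 Balanced families

The relation (2) enters through a single inequality.

**Lemma 3.4** *Suppose that (2) holds with $\sum c_k=1$, and put $c=\min c_k$. Let $F:H_2\to H_2$ be monotone with $F0=0$, and let $S=\sum_kA_k^*FA_k$. If $Y,Y'$ are random vectors in $H_1$ taking finitely many values, then*
$$\langle\mathbb ESY-\mathbb ESY',\,\mathbb EY-\mathbb EY'\rangle\le c^{-2}\big(\mathbb E\langle SY,Y\rangle+\mathbb E\langle SY',Y'\rangle\big).$$

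*Proof* Only the laws of $Y$ and $Y'$ matter, so we take them independent. Put
$$u=\mathbb EY,\qquad f_k=\mathbb EFA_kY,\qquad m_k=\mathbb E\langle FA_kY,A_kY\rangle\ge0,$$
and define $u',f_k',m_k'$ from $Y'$ in the same way. By monotonicity,
$$s_{kl}:=\mathbb E\langle FA_kY-FA_lY',A_kY-A_lY'\rangle=m_k+m_l'-\langle f_k,A_lu'\rangle-\langle f_l',A_ku\rangle\ge0 .$$
Multiply by $c_kc_l$ and sum over $k,l$. The inner products cancel by (2), so
$$c^2\sum_ks_{kk}\le\sum_{k,l}c_kc_ls_{kl}=\sum_kc_k(m_k+m_k')\le\sum_k(m_k+m_k').$$
Applying monotonicity to two independent copies of $Y$ gives $\langle f_k,A_ku\rangle\le m_k$, and likewise $\langle f'_k,A_ku'\rangle\le m'_k$. Hence $\langle f_k-f_k',A_k(u-u')\rangle\le s_{kk}$. Summing over $k$ proves the lemma. $\square$

For the mappings on the domain we use the following condition.

- **(B)** Each $U_i$ is symmetric about a point $z_i$, and there are $p\in\Gamma$ and $\delta>0$ such that, for all $i,j,k$,
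$$p+\delta(p-z_i)\in\operatorname{Fix}U_i,\qquad(1+\delta)A_kp\in\operatorname{Fix}T_j .$$

Slack conditions of this type go back to the weak internal points of Dye and Reich [12].

**Theorem 3.5** *Let $\{A_k\}$ be balanced. Suppose that all $U_i$ are odd or, more generally, that (B) holds. Then every run of Algorithm 3.1 converges in norm to a point of $\Gamma$.*

*Proof* Normalize (2) by $\sum c_k=1$ and put $c=\min c_k$. For $x\in\Gamma$, convexity of $\operatorname{Fix}T_j$ gives $0=\sum c_kA_kx\in\operatorname{Fix}T_j$. If the $U_i$ are odd, then (B) therefore holds with $p=z_i=0$. So assume (B). We may suppose that the run is infinite and, by enlarging $\theta$, that $\theta>0$. Let $\ell$ and $\bar x$ be as in Lemma 3.3, for the point $p$ in (B).

First, we show that with $K=(1+1/\delta)\max\{4,c^{-2}\}$,

$$\langle\mathbb EGY-\mathbb EGY',\,\mathbb EY-\mathbb EY'\rangle\le K\big(\mathbb E\ell(Y)+\mathbb E\ell(Y')\big) \tag{6}$$

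for all random vectors $Y,Y'$ taking finitely many values.

If $F$ is monotone and vanishes at $b+\delta(b-z)$, then $\langle Fx,(1+\delta)(x-b)-\delta(x-z)\rangle\geq0$. In other words,

$$\langle Fx,x-z\rangle\le(1+1/\delta)\langle Fx,x-b\rangle. \tag{7}$$

For the part of $G$ that comes from $T_j$, apply Lemma 3.4 to $F=I-T_j$, and then (7) with $z=0$ and $b=A_kp$. For the part that comes from $U_i$, note that $F(x)=(I-U_i)(z_i+x)$ is odd, so $F(x)=\frac12F(x)-\frac12F(-x)$. Lemma 3.4 thus applies to $\frac12F$, the family $\{I,-I\}$ and the vectors $Y-z_i$, $Y'-z_i$, with constant $4$. Then use (7) for $I-U_i$, with $z=z_i$ and $b=p$. Each part contributes a nonnegative amount to $\ell$, so adding these estimates gives (6).

Next, we construct the random walk. STEP 2 can be written as

$$x_m=\frac{1}{1+\theta_m}\,y_m+\frac{\theta_m}{1+\theta_m}\,x_{m-1},\qquad m\geq1. \tag{8}$$

Fix $n\ge1$. Let $Z$ be the walk on $\{0,1,2,\dots\}$ that starts at $n$ and is absorbed at $0$. From $m\geq1$ it jumps to $m+1$ with probability $1/(1+\theta_m)$, and to $m-1$ otherwise. Since $\theta_m\le\theta$,
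$$\frac{\theta^{m+1}+\theta_m\theta^{m-1}}{1+\theta_m}\le\theta^m .$$
Hence $\theta^Z$ is a supermartingale, and from any site the probability of ever descending $d$ levels is at most $\theta^d$. In particular, absorption has probability at most $\theta^n$. An upward jump from $i$ requires a visit to $i$, and each further one requires a return from $i+1$. So the expected number of upward jumps from $i\ge1$ is at most $\theta^{(n-i)_+}/(1-\theta)$.

List, in order, the sites from which $Z$ jumps upward, and end the list with $0$ if $Z$ is absorbed. For a walk starting at $m$, let $b^m$ be the law of the first entry. Writing $\mathbf 1_m$ for the unit mass at $m$, we have
$$b^0=\mathbf 1_0,\qquad b^m=\frac{\mathbf 1_m+\theta_mb^{m-1}}{1+\theta_m}.$$
Set $y_0=p$. By (8) and induction,

$$\sum_i b^m_i\,y_i=x_m+b^m_0\,(p-x_0). \tag{9}$$

Let $I_0,I_1,\dots$ run through the list, staying at each entry $i\ge1$ for an independent geometric time of mean $\eta_i/\tau\geq1$, and staying at $0$ forever. This is a Markov chain with initial law $b^n$. Its transition law from $i\geq1$ is
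$$(1-\tau/\eta_i)\,\mathbf 1_i+(\tau/\eta_i)\,b^{i+1}.$$
Each $I_t$ takes finitely many values. The bounds on $Z$ give

$$a_t:=\mathbb P(I_t=0)\le\theta^n,\qquad \tau\sum_{t\ge0}\mathbb P(I_t=i)\le\frac{\eta_i\,\theta^{(n-i)_+}}{1-\theta}\quad(i\ge1). \tag{10}$$

Define
$$u_t=\mathbb E\,y_{I_t},\qquad g_t=\mathbb E\,Gy_{I_t},\qquad l_t=\mathbb E\,\ell(y_{I_t}).$$
From (9), STEP 3 and $Gp=0$ we obtain

$$u_0=x_n+a_0(p-x_0),\qquad u_{t+1}=u_t-\tau g_t+(a_{t+1}-a_t)(p-x_0). \tag{11}$$

Thus the averages $u_t$ move with the constant step $\tau$ and without inertia. By (10),

$$\tau\sum_{t\geq0} l_t\le\frac{\Sigma_n}{1-\theta},\qquad\text{where}\quad\Sigma_n=\sum_{i\ge1}\theta^{(n-i)_+}\eta_i\,\ell(y_i). \tag{12}$$

The sequence $a_t$ is nondecreasing, with a limit $a_\infty\leq\theta^n$. Also $\mathbb P(I_t=i)\to0$ for each $i\geq1$. Lemma 3.3 therefore gives, as $t\to\infty$,

$$g_t\to0,\qquad u_{t+1}-u_t\to0,\qquad u_t\rightharpoonup\bar x+a_\infty(p-\bar x). \tag{13}$$

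Finally, we compare $u_t$ with its shifts. Let $B$ be the diameter of $\{x_0,y_0,y_1,\dots\}$. Fix $h\geq1$ and put $D_t=u_t-u_{t+h}$. By (11) and (6),
$$\begin{aligned}\|D_t\|^2-\|D_{t+1}\|^2&\le2\langle D_t,D_t-D_{t+1}\rangle\\&\le2\tau K(l_t+l_{t+h})+2B^2\big[(a_{t+1}-a_t)+(a_{t+h+1}-a_{t+h})\big].\end{aligned}$$
By (13), $D_t\to0$. Summing over $t$ and using (10) and (12), we get
$$\|u_0-u_h\|^2\le\frac{4K\Sigma_n}{1-\theta}+4B^2\theta^n .$$
Let $h\to\infty$. Weak lower semicontinuity of the norm, together with (11) and (13), yields

$$\|x_n-\bar x\|\le2\Big(\frac{K\Sigma_n}{1-\theta}\Big)^{1/2}+4B\,\theta^{n/2}. \tag{14}$$

By Lemma 3.3 and dominated convergence, $\Sigma_n\to0$. Hence $x_n\to\bar x$. $\square$

Balance does not make $G$ odd. On $\mathbb R$, take $U_1=I$, $A_1=1$, $A_2=-2$ and $T_1=P_{(-\infty,0]}$. Then $Gx=x$ for $x\ge0$ and $Gx=4x$ for $x\le0$.

As in the theorem of [4], the origin is a solution when the $U_i$ are odd, although it need not be the limit. Condition (B) also admits problems with $0\notin\Gamma$; see Sect. 4.1.

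### 3.2 Unbalanced families

We first isolate the geometric object behind the counterexamples.

**Definition 3.6** An *escaping polygon* for $\{A_k\}$ consists of points $h_m\in H_1$, vectors $W_{k,m}\in H_2$ and a nonincreasing sequence $\omega_m>0$ $(m\geq1)$ such that

- **(P1)** $\|h_m\|=\|h_1\|\le\frac32$, and some subsequence of $\{h_m\}$ has mutual distances at least $\sqrt2$;
- **(P2)** $\sum_m\omega_m^2\le1/(48R)$;
- **(P3)** $\|h_m-h_{m+1}-\omega_m\sum_kA_k^*W_{k,m}\|\le\omega_m^2/2$;
- **(P4)** $\langle W_{k,m},A_lh_{m'}\rangle\le\omega_m$ for all $k,l$ and all $m'\ge m$.

**Lemma 3.7** *Suppose that $\sum c_kA_k$ has infinite rank whenever all $c_k>0$. Then there are an escaping polygon and a unit vector $w_0\in H_2$ such that*

$$w_0\perp W_{k,m},\qquad w_0\perp A_lh_1,\qquad w_0\perp A_lA_{k'}^*W_{k,m}\qquad\text{for all }k,k',l,m. \tag{15}$$

*Proof* Take any unit vector $w_0$. Using Lemma 2.5, choose $w_1,w_2,\dots$ successively so that

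- $w_i$ is orthogonal to $w_j$ and to all $A_kA_l^*w_j$, for $j<i$;
- $\sum_kc_kA_k^*w_i\ne0$ whenever all $c_k>0$.

The spaces $\operatorname{span}\{A_k^*w_i:k\le R\}$, $i\geq0$, are then mutually orthogonal.

For $i\ge1$, the set $\{\sum_k c_kA_k^*w_i:c_k\ge1\}$ is a closed polyhedron that does not contain $0$. It is stable under adding nonnegative multiples of $A_l^*w_i$. Hence its point of least norm has nonnegative inner product with each $A_l^*w_i$. Normalizing these points, we obtain orthonormal vectors $e_i$ such that
$$e_i=\sum_k\phi^i_kA_k^*w_i,\qquad\phi^i_k>0,\qquad\mu^i_{kl}:=\phi^i_k\langle w_i,A_le_i\rangle\ge0,$$
and $\langle w_i,A_le_j\rangle=0$ for $i\ne j$.

Let $N_i=120R\cdot2^i$ and $\beta_i=\pi/(2N_i)$. Every nonnegative sequence has a subsequence that converges or increases. After passing to a subsequence of the pairs $(w_i,e_i)$ and relabelling, we may therefore assume

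$$\mu^{i}_{kl}-\mu^{i+1}_{kl}\le\beta_i\qquad\text{for all }i,k,l. \tag{16}$$

Enumerate the pairs $(i,\alpha)$, where $i\geq 1$ and $\alpha\in\{0,\beta_i,\dots,(N_i-1)\beta_i\}$, in lexicographic order. For the $m$th pair put
$$\omega_m=\beta_i,\qquad h_m=\cos\alpha\;e_i+\sin\alpha\;e_{i+1},\qquad W_{k,m}=\sin\alpha\;\phi^i_kw_i-\cos\alpha\;\phi^{i+1}_kw_{i+1}.$$

Properties (P1) and (15) are clear. Property (P2) holds because $\sum\omega_m^2=\frac{\pi^2}{4}\sum N_i^{-1}$. The vector
$$\sum_kA_k^*W_{k,m}=\sin\alpha\;e_i-\cos\alpha\;e_{i+1}$$
is minus the derivative of $h_m$ with respect to $\alpha$, so Taylor's formula gives (P3).

For (P4), let $m'\ge m$, $s=\langle h_{m'},e_i\rangle$ and $s'=\langle h_{m'},e_{i+1}\rangle$. Then $0\le s\sin\alpha\le s'\cos\alpha\le1$. By (16),
$$\langle W_{k,m},A_lh_{m'}\rangle=\mu^i_{kl}\,s\sin\alpha-\mu^{i+1}_{kl}\,s'\cos\alpha\le(\mu^i_{kl}-\mu^{i+1}_{kl})\,s\sin\alpha\le\omega_m.\qquad\square$$

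**Proposition 3.8** *Suppose that $\{A_k\}$ has an escaping polygon. Fix $\theta\in[0,1)$, and let $N=1$, $U_1=I$ and $\xi=\frac12$.*

- (a) *There is a continuous convex $\Phi:H_2\to[0,\infty)$ with $\Phi(0)=0$ such that, for $M=1$ and $T_1=\operatorname{prox}_\Phi$, no run with $x_0=x_1$ and $\|x_1-h_1\|\le\frac14$ converges in norm.*
- (b) *If a unit vector $w_0$ satisfies (15), there are closed convex sets $Q_1,Q_2$ containing $0$ such that, for $M=2$ and $T_j=P_{Q_j}$, no run with $x_0=x_1=h_1$ converges in norm.*

*Proof* First, we define the mappings. Let $b=\max\{1,\|A_1\|,\dots,\|A_R\|\}$ and $C=8(1-\theta)^{-3}$, and fix an integer $q\ge256C$. Choose recursively a decreasing sequence $\nu_m>0$ such that, for all $k$,
$$\nu_m\|W_{k,m}\|\le\frac1{4b},\qquad 2b\,\nu_j\|W_{k,j}\|\le\frac{\nu_m\omega_m}{2R}\quad(j>m).$$
Put
$$\varphi(v)=\sup_{k,m}\nu_m\big(\langle W_{k,m},v\rangle-\omega_m\big)_+,\qquad\Phi=\tfrac12\varphi^{2q}.$$
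The function $\varphi$ is convex and $\frac1{4b}$-Lipschitz, and $\varphi(0)=0$. At the point $A_lh_m$, the terms of the supremum with index $j\le m$ vanish by (P4). The remaining terms are small by the choice of $\nu_j$. Hence

$$\varphi(A_lh_m)\le\frac{\nu_m\omega_m}{2R}. \tag{17}$$

Let $g$ be the envelope of $\Phi$ from Lemma 2.4, and let $f(y)=\sum_kg(A_ky)$. Then $f$ is convex and nonnegative, and $f(0)=0$.

Let $\|v\|\le2b$, and put $u=\operatorname{prox}_\Phi v$, $\zeta=v-u$ and $\sigma=\varphi(u)^q$. Then $\varphi(u)\le\varphi(v)\le\frac12$. Since $\zeta\in\partial\Phi(u)$ and $\varphi$ is $1$-Lipschitz,
$$\|\zeta\|\le q\varphi(u)^{2q-1}\le q2^{1-q}\sigma\le\sigma .$$
For $0\le s<1$ we have $\Phi(u)-(1-s)\langle\zeta,u\rangle\le\Phi(su)\le s^{2q}\Phi(u)$. Letting $s\uparrow1$ gives $\langle\zeta,u\rangle\ge2q\Phi(u)=q\sigma^2$. Consequently,

$$\|\zeta\|^2+\sigma^2\le\frac2q\langle\zeta,v\rangle. \tag{18}$$

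Moreover, $2g(v)=\|\zeta\|^2+\sigma^2$ and $\varphi(v)\le\varphi(u)+\|\zeta\|\le2\varphi(u)$. Together with $g\le\Phi$, this gives

$$(\varphi(v)/2)^{2q}\le2g(v)\le\varphi(v)^{2q}. \tag{19}$$

In case (a) we have $G=\nabla f$. By (18),

$$r(y)\le\frac2q\langle Gy,y\rangle\qquad\text{whenever }\|y\|\le2. \tag{20}$$

In case (b) put
$$Q_1=\{v:\langle w_0,v\rangle\ge\varphi(v)^q\},\qquad Q_2=\{v:-\langle w_0,v\rangle\ge\varphi(v)^q\}.$$
Let $Y$ be the closed span of all $W_{k,m}$. The value $\varphi(v)$ depends only on the component of $v$ in $Y$, so $v-\operatorname{prox}_\Phi v\in Y$. If $v\perp w_0$, then minimizing the distance first along $w_0$ shows that
$$P_{Q_1}v=u+\sigma w_0,\qquad P_{Q_2}v=u-\sigma w_0.$$
Thus, on the subspace $X=\{x:A_lx\perp w_0\text{ for all }l\}$, we have $G=2\nabla f$, and (18) again gives (20). By (15), $h_1\in X$ and $G(X)\subset X$, so the run stays in $X$.

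In both cases $0\in\Gamma$. From here on the two cases are treated together.

Next, we show that the total effect of inertia and of the finite step lengths is small. Put $\Delta_n=-\eta_nGy_n$. By (4) and (20), and since $\bar\rho<2$,

$$\langle\Delta_n,y_n\rangle\le-\frac q4\|\Delta_n\|^2\qquad\text{whenever }\|y_n\|\le2. \tag{21}$$

Because $x_0=x_1$, we have $y_1=x_1$ and
$$y_{n+1}-y_n=\sum_{i=1}^nc_{ni}\Delta_i,\qquad c_{nn}=1+\theta_{n+1},\qquad c_{ni}=\theta_{i+1}\cdots\theta_{n+1}\quad(i<n).$$
In particular, $0\le c_{ni}\le2\theta^{n-i}$. For every $z\in H_1$,

$$\|y_{n+1}-z\|^2-\|y_n-z\|^2=2\sum_{i\le n}c_{ni}\langle\Delta_i,y_i-z\rangle+E_n, \tag{22}$$

where
$$E_n=2\sum_{i\le n}c_{ni}\langle\Delta_i,y_n-y_i\rangle+\|y_{n+1}-y_n\|^2$$
does not depend on $z$.

Fix $J$, and put $D^2=\sum_{n\le J}\|\Delta_n\|^2$ and $V^2=\sum_{n\le J}\|y_{n+1}-y_n\|^2$. Young's convolution inequality gives $V\le2D/(1-\theta)$. Also $\sum_{j<n\le J}\|y_n-y_{n-j}\|^2\le j^2V^2$. Grouping the terms of $E_n$ by the lag $j=n-i$, we find
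$$\sum_{n\le J}|E_n|\le4DV\sum_{j\ge1}j\theta^j+V^2\le CD^2 .$$

Suppose that $\|y_n\|\le2$ for all $n\le J$; this holds for $J=1$. Summing (22) with $z=0$ and using (21) and $c_{nn}\geq1$, we get
$$\|y_{J+1}\|^2\le4-\frac q2D^2+CD^2\le4-\frac q4D^2 .$$
By induction, along the whole run,

$$\|y_n\|\le2,\qquad\sum_n|E_n|\le\frac{16C}{q}\le\frac1{16}. \tag{23}$$

Finally, we show that the run follows the polygon. Put $\lambda_m=\frac12(\nu_m\omega_m/2)^{2q}$. This sequence is nonincreasing, and $f(h_m)\le\lambda_m$ by (17) and (19).

Let $n_0=1$, and for $m\geq1$ let $n_m$ be the first $n$ with $f(y_n)\le\lambda_m$. This index exists because $f(y_n)\le\langle\nabla f(y_n),y_n\rangle$, and $Gy_n$ either vanishes at some step or tends to $0$. Clearly $n_{m-1}\le n_m$.

For $i<n_m$ we have $f(y_i)>f(h_m)$, so $\langle\Delta_i,y_i-h_m\rangle\le0$ by convexity. Hence (22) gives

$$\|y_{n_m}-h_m\|^2\le\|y_{n_{m-1}}-h_m\|^2+\sum_{n_{m-1}\le n<n_m}|E_n|. \tag{24}$$

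At $y=y_{n_m}$, inequality (19) gives $\varphi(A_ky)\le\nu_m\omega_m$. Therefore $\langle W_{k,m},A_ky\rangle\le2\omega_m$ for every $k$. By (P1), (P3) and (23),

$$\|y-h_{m+1}\|^2-\|y-h_m\|^2=2\langle y,h_m-h_{m+1}\rangle\le4R\omega_m^2+2\omega_m^2\le6R\omega_m^2. \tag{25}$$

Combining (23), (24), (25) and (P2), we obtain for every $m$
$$\|y_{n_m}-h_m\|^2\le\|x_1-h_1\|^2+\frac1{16}+\frac18\le\frac14 .$$
By (P1), infinitely many of the points $y_n$ have mutual distances at least $\sqrt2-1$. So the run is infinite and $\{y_n\}$ has no norm limit. Since $y_n-x_n\to0$, neither has $\{x_n\}$. $\square$

Lemma 3.7 and Proposition 3.8 give our second main theorem.

**Theorem 3.9** *Suppose that $\sum c_kA_k$ has infinite rank whenever all $c_k>0$. Fix $\theta\in[0,1)$, and let $N=1$, $U_1=I$ and $\xi=\frac12$.*

- (a) *There are a proximal mapping $T_1$ and a ball in $H_1$ such that (1) is consistent and no run with $x_0=x_1$ in that ball converges in norm.*
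- (b) *There are two projections $T_1,T_2$ and a point $x_0=x_1$ such that (1) is consistent and no run from that point converges in norm.*

**Corollary 3.10** *Suppose that the span of $A_1,\dots,A_R$ contains no nonzero operator of finite rank. For each $\theta\in[0,1)$ the following are equivalent.*

- (i) *The family $\{A_k\}$ is balanced.*
- (ii) *For every consistent problem (1) with averaged $T_j$ and odd averaged $U_i$, every run converges in norm.*
- (iii) *For every consistent problem with $U_i=I$ and a single proximal mapping $T_1$, and every $x_0=x_1$, at least one run with $\xi=\frac12$ converges in norm.*
- (iv) *The same as (iii), with two projections in place of the proximal mapping.*

*Proof* Theorem 3.5 shows that (i) implies (ii), and (ii) clearly implies (iii) and (iv). If (i) fails, every strictly positive combination is nonzero and hence has infinite rank. Then (iii) and (iv) fail by Theorem 3.9. $\square$

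**Remark 3.11** Some restriction on the $U_i$ is unavoidable when $H_1$ is infinite-dimensional. Take $T_j=I$, and let $U_1$ be the mapping that Theorem 3.9(a) provides for the one-element family $\{I\}$ on $H_1$. Norm convergence then fails whatever the $A_k$ are.

## 4 Application

### 4.1 Generalized multiple-set split feasibility problem

Let $C_i\subset H_1$ and $Q_j\subset H_2$ be closed and convex, and consider the problem of finding

$$\bar x\in\bigcap_iC_i\quad\text{such that}\quad A_k\bar x\in\bigcap_jQ_j,\qquad k=1,\dots,R. \tag{26}$$

**Corollary 4.1** *Let $\{A_k\}$ be balanced, and let each $C_i$ be an affine subspace or centrally symmetric about a point $z_i$. Suppose that some solution $p$ of (26) and some $\delta>0$ satisfy $(1+\delta)A_kp\in Q_j$ for all $j,k$, and $p+\delta(p-z_i)\in C_i$ for each non-affine $C_i$. Then Algorithm 3.1 with $U_i=P_{C_i}$ and $T_j=P_{Q_j}$ converges in norm to a solution.*

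*Proof* The projection onto a set that is symmetric about $z$ is symmetric about $z$. For an affine $C_i$ take $z_i=p$. Then (B) holds. $\square$

As an illustration, let $H_2=L^2(0,1)$ and $H_1=H_2\times H_2$, and put
$$A_1(v,v')=v,\qquad A_2(v,v')=v',\qquad A_3(v,v')=-v-v'.$$
Take $Q_1=\{v:v\ge-1\text{ a.e.}\}$, and let $C_1$ be a closed affine subspace describing linear measurements. We are then seeking three signals that sum to zero, fit the measurements and obey a common lower bound. Corollary 4.1 applies as soon as some solution has all three signals bounded below by a constant greater than $-1$. Here $Q_1$ is not centrally symmetric and has empty interior, and $0$ need not be a solution.

### 4.2 Generalized split systems of minimization and inclusion problems

Let $B_1,\dots,B_M$ be maximal monotone operators on $H_2$, for example subdifferentials. Suppose that the system
$$0\in B_j(A_kx),\qquad j=1,\dots,M,\quad k=1,\dots,R,$$
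has a solution. Take $U_1=I$ and $T_j=(I+\lambda B_j)^{-1}$ with $\lambda>0$. These resolvents are $\frac12$-averaged [6]. By Theorem 3.5, the method converges in norm for every balanced family. Under the rank hypothesis of Corollary 3.10, no other family has this property, even for the subdifferential of a single continuous convex function.

### 4.3 Particular families of operators

Say that a family *forces norm convergence* if statement (ii) of Corollary 3.10 holds.

*Multiples of one operator.* Let $A_k=\gamma_kA$, where $A$ has infinite rank and the $\gamma_k$ are not all zero. This family forces norm convergence exactly when the $\gamma_k$ take both signs. In particular, a single compact operator of infinite rank does not force it. Neither does the family $\{I,2I,3I\}$ on $\ell_2$ used in [13, Example 5.2].

*Multiplications and convolutions.* A nonzero bounded multiplication operator on $L^2(\mathbb R^d)$ has infinite rank. By the Fourier transform, so does a nonzero bounded convolution operator. A family of multiplications, or a family of convolutions, therefore forces norm convergence exactly when some strictly positive combination of its multipliers, or of its kernels, is zero.

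## 5 Examples

Theorems 3.5 and 3.9 leave aside the unbalanced families for which some strictly positive combination has finite rank. Both behaviours occur there, so the rank hypothesis in Corollary 3.10 cannot simply be removed.

**Example 5.1** Let $U_1=I$, and let all $A_k$ have finite rank. Every run stays in the finite-dimensional space spanned by $x_0$, $x_1$ and the ranges of the $A_k^*$. Hence it converges in norm, whether or not the family is balanced.

**Example 5.2** Let $H_1=H_2=\ell_2\times\mathbb R$ and, for $\kappa\in\mathbb R$, put
$$A_1(x,t)=(x,0),\qquad A_2(x,t)=(-x,\kappa t).$$
For $\kappa=0$ the family is balanced. For $\kappa\ne0$ the sum $A_1+A_2$ has rank one, and we claim that norm convergence can fail.

Let $\{e_i\}$ be the standard basis of $\ell_2$. Define $\omega_m$ and the pairs $(i,\alpha)$ as in Lemma 3.7, with $R=2$. Put
$$\hat h_m=\cos\alpha\;e_i+\sin\alpha\;e_{i+1},\qquad s_m=\sin\alpha\;e_i-\cos\alpha\;e_{i+1},$$
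$$h_m=(\hat h_m,1),\qquad W_{1,m}=(s_m,-1/\kappa),\qquad W_{2,m}=0 .$$
Properties (P1)–(P3) hold as before. For $m'\ge m$ we have $-1\le\langle s_m,\hat h_{m'}\rangle\le0$. Hence
$$\langle W_{1,m},A_1h_{m'}\rangle=\langle s_m,\hat h_{m'}\rangle\le0,\qquad\langle W_{1,m},A_2h_{m'}\rangle=-\langle s_m,\hat h_{m'}\rangle-1\le0,$$
which gives (P4). Proposition 3.8(a) now applies. Thus an arbitrarily small rank-one perturbation of a balanced family can destroy the guarantee of norm convergence.

## Conclusions

In the GSSCFP, the linear operators alone can guarantee norm convergence of the inertial self-adaptive method, provided the mappings on the domain are odd or satisfy (B). A vanishing combination with strictly positive coefficients is sufficient. It is also necessary when the span of the operators contains no nonzero finite-rank operator. We have not classified the unbalanced families that have a strictly positive combination of finite rank; Section 5 shows that their behaviour varies.
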